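\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Claim}[1]{\medskip\noindent\textbf{Claim #1:}}

\begin{document}

\title[The integer value property in Banach spaces]{The integer value property in Banach spaces and an $\ell_1$ dichotomy}
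\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a closed subgroup of a real Banach space, $E$ its closed linear span and $V$ the largest linear subspace of $G$. We compare, over all metric spaces, the cost of transportation with coefficients in $G$ and in $E$. If the ratio of the two costs is bounded, then either $G=V\oplus\Z^n$ or $E/V$ contains $\ell_1$. This classifies the closed subgroups with bounded ratio in all Banach spaces without $\ell_1$, and it characterizes these spaces. For discrete $G$ the worst ratio is at least one eighth of the projection constant of $E^*$. If $V$ is open in $G$, then the two costs always agree if and only if $G$ is an $\ell_1$-sum of $V$ and cyclic groups. The last two statements fail for general closed subgroups.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A transportation problem with integer supplies and demands has an optimal plan with integer entries. Because of this \emph{integer value property}, the Graev norm on the free abelian group of a metric space is a restriction of the Kantorovich norm. This underlies the theorem of Tkachenko and Uspenskij \cite{Tk,Us} on the embedding of the free abelian topological group into the free locally convex space.

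Megrelishvili and Shlossberg \cite[Section 5]{MS} introduced the more general \emph{$G$-value property}: if the data lie in an additive subgroup $G$, then coefficients from $G$ suffice to compute the cost. They noted it for the subgroups of $\R$. They proved it, for the max-cost on ultra-metric spaces, for all subgroups of non-archimedean (NA) valued fields. They also studied what we call the \emph{support property}: the cost of a vector can be computed on its support. It holds over $\R$ and in their NA setting, and it fails over $\mathbb C$.

We ask which subgroups of Banach spaces have the value property, exactly or up to a constant. Let $G$ be a closed subgroup, $E$ its closed linear span and $V$ its largest linear subspace. The \emph{gap} $\gamma(G)$ is the least constant such that
$$\|u\|_G\le\gamma(G)\,\|u\|_E$$
for all $G$-valued transportation problems $u$ on all metric spaces. Here the subscript shows where the coefficients are taken. The gap is finite exactly when the metric form of the Tkachenko--Uspenskij theorem holds with coefficients in $G$ (Proposition \ref{p:TU}).

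Our main result is the following dichotomy (Theorem \ref{t:main}).
\begin{quote}
\emph{If $\gamma(G)<\infty$, then either $G=V\oplus\Z^n$ for some $n\geq0$, or $E/V$ contains an isomorphic copy of $\ell_1$.}
\end{quote}
Every group of the first kind has finite gap, and so does the integer lattice of $\ell_1$. Hence a Banach space contains no copy of $\ell_1$ if and only if all its closed subgroups of finite gap have the form $V\oplus\Z^n$ (Corollary \ref{c:Ros}). No discreteness or local compactness is assumed. This matters because even in Hilbert space a closed subgroup can be connected, nonzero and free of lines (see \cite{ADG}).

The proof rests on an implication between the two properties above. In Section \ref{s:support} we show that a finite gap forces the support property up to a constant, modulo the directions of very small elements of $G$. For discrete $G$ there are no such directions, and we obtain
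$$\gamma(G)\ge\tfrac18\,\lambda(E^*),$$
where $\lambda$ is the projection constant (Theorem \ref{t:discrete}). Thus a discrete group of finite gap spans an $\mathcal L_1$-space. In Section \ref{s:dich} we control the small elements by Rosenthal's theory and the Dunford--Pettis property.

Section \ref{s:exact} treats the exact property. If $V$ is open in $G$, then $\gamma(G)=1$ if and only if $G$ is an $\ell_1$-sum of $V$ and cyclic groups (Theorem \ref{t:exact}). By the dichotomy, this description covers all closed subgroups of spaces without $\ell_1$. In the Appendix we give a closed subgroup without lines which has gap $1$ and spans a space containing every separable Banach space.

We know of two closely related works. Marchese and Massaccesi \cite[Example 4.5]{MM} showed that the two costs can differ for a lattice arising from the Steiner problem. Petrache and Z\"ust \cite{PZ} classified the finitely generated normed groups and the finite-dimensional normed spaces with \emph{nonbranching} transport, an exact form of the support property. That condition is different from ours: for instance, every Banach space has gap $1$. We borrow from \cite{PZ} the use of indecomposable elements. The sources of the other tools are indicated where they are used.

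\section{Kantorovich norms with coefficients}

All Banach spaces are real. The norm of a coefficient group or space is written $|\cdot|$. ``Contains $\ell_1$'' means ``has a subspace isomorphic to $\ell_1$''.

\subsection{Plans and flows}

Let $H$ be a normed abelian group and $(X,d)$ a metric space. Denote by $L^0_H(X)$ the group of finitely supported functions $u=\sum_x u(x)\delta_x$ with values in $H$ and with $\sum_xu(x)=0$. The \emph{Kantorovich norm} is
$$\|u\|_{H,X}=\inf\Big\{\sum_{i=1}^k|h_i|\,d(x_i,y_i):\ u=\sum_{i=1}^kh_i(\delta_{x_i}-\delta_{y_i}),\ h_i\in H,\ x_i,y_i\in X\Big\}.$$
A presentation of $u$ as in this formula is a \emph{plan}, and the corresponding sum is its \emph{cost}. We omit $X$ when it is understood. Moving everything to one point of the support gives
\begin{equation}\label{e:diam}
\|u\|_H\le\operatorname{diam}(\supp u)\sum_x|u(x)|.
\end{equation}

Our graphs are finite and may have parallel edges. Each edge $e$ has a length $\ell_e>0$, and its ends are labelled $e^+$ and $e^-$. An \emph{$H$-flow} is a family $f=(f_e)$ of elements of $H$. Its boundary and cost are
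$$\partial f=\sum_ef_e(\delta_{e^+}-\delta_{e^-}),\qquad \cost(f)=\sum_e|f_e|\ell_e.$$
If $X$ is the vertex set of a connected graph with the path metric, then $\|u\|_H=\inf\{\cost(f):\partial f=u\}$. Indeed, each term of a plan can be sent along a shortest path. In particular this applies to the complete graph on a finite metric space.

We use the integer value property in the following form, a consequence of total unimodularity \cite[Chapter 19]{Sch}.

\begin{fact}\label{f:int}
A real flow $f$ with integer boundary is a convex combination $\sum_j\alpha_jf^j$ of integer flows with the same boundary, where $f^j_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$ for all $e$ and $j$.
\end{fact}

Since $|t|$ is affine between consecutive integers, we have $\sum_j\alpha_j|f_e^j|=|f_e|$ for every $e$. Hence $\|u\|_\Z=\|u\|_\R$ for $u\in L^0_\Z(X)$.

\subsection{The gap of a subgroup}

\begin{defi}
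Let $G$ be a subgroup of a Banach space and $E$ its closed linear span. The \emph{gap} $\gamma(G)\in[1,\infty]$ is the least $\gamma\geq1$ such that $\|u\|_G\le\gamma\|u\|_E$ for every metric space $X$ and every $u\in L^0_G(X)$. We say that $G$ has the \emph{value property} if $\gamma(G)=1$.
\end{defi}

We do not require the infima to be attained. Since plans are finite, it is enough to test finite metric spaces. Finiteness of the gap is preserved by equivalent renormings of $E$.

\begin{notation}
The letter $E$ always stands for the closed linear span of $G$. For closed $G$ we put $V=\{v:\R v\subseteq G\}$, which is a closed linear subspace. We call $G$ \emph{line-free} if $V=0$. The \emph{rank} of $G$ is $\dim E/V$.
\end{notation}

The subgroup $G/V$ of $E/V$ is closed and line-free. A closed line-free subgroup of a finite-dimensional space is discrete. So $G$ has finite rank $n$ if and only if $G=V\oplus\Z a_1\oplus\dots\oplus\Z a_n$, where the $a_i$ are linearly independent modulo $V$. We then write $G=V\oplus\Z^n$.

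\begin{lemma}\label{l:basic}\
\begin{enumerate}
\item If $H_0$ is a dense subgroup of $H$, then $L^0_{H_0}(X)$ is dense in $L^0_H(X)$ and $\|\cdot\|_{H_0}=\|\cdot\|_H$ on it. In particular, $\gamma(G)=\gamma(\overline G)$.
\item If $G$ is closed, then $\gamma(G/V)\le\gamma(G)$.
\item If $G$ is closed, then every countable subset of $G$ lies in a separable closed subgroup $G'\subseteq G$ with $\gamma(G')\le\gamma(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Approximate the coefficients of a plan by elements of $H_0$. This proves density. If $u\in L^0_{H_0}(X)$, the resulting error belongs to $L^0_{H_0}(X)$, and its $H_0$-norm is small by \eqref{e:diam}.

(2) Take an $E/V$-plan for a vector with values in $G/V$, and lift its coefficients to $E$ with almost the same norms. The lifted plan presents a vector with values in $G+V=G$. Apply the definition of $\gamma(G)$ and project back.

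(3) Let $G_0$ be the subgroup generated by the given set. Suppose that a countable subgroup $G_k$ is defined. For every rational metric on a set $X=\{1,\dots,m\}$, every $u\in L^0_{G_k}(X)$ and every $n$, choose a $G$-plan for $u$ of cost less than $\|u\|_G+1/n$. Let $G_{k+1}$ be generated by $G_k$ and the coefficients of these plans. Let $G'$ be the closure of $\bigcup_kG_k$, and let $E'$ be its closed span. For all the pairs $(X,u)$ just considered,
$$\|u\|_{G'}=\|u\|_G\le\gamma(G)\|u\|_E\le\gamma(G)\|u\|_{E'}.$$
Rational metrics are dense among the metrics on a finite set. Together with (1), this extends the inequality to all finite $X$ and all $u\in L^0_{G'}(X)$.
\end{proof}

The following statement is what we mean by the metric form of the Tkachenko--Uspenskij theorem. Both topologies in it come from the same metric on $X$.

\begin{prop}\label{p:TU}
The gap of $G$ is finite if and only if the inclusion
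$$(L^0_G(X),\|\cdot\|_G)\to(L^0_E(X),\|\cdot\|_E)$$
is a topological embedding for every metric space $X$.
\end{prop}

\begin{proof}
We always have $\|\cdot\|_E\le\|\cdot\|_G$, so a finite gap gives an embedding. Suppose that the gap is infinite. After rescaling the metrics we find $u_n\in L^0_G(X_n)$ with $\|u_n\|_G=1$ and $\|u_n\|_E\to0$. Glue the spaces $X_n$ at one common point, measuring distances between different pieces through this point. Each $X_n$ is a $1$-Lipschitz retract of the resulting space $X$. So both norms of $u_n$ are unchanged, and the inclusion for $X$ is not an embedding.
\end{proof}

\begin{defi}
A closed subgroup $G$ is \emph{$\ell_1$-split} if there is a family $(a_i)$ of nonzero elements such that $G=V+\sum_i\Z a_i$ and
\begin{equation}\label{e:split}
\Big|v+\sum_it_ia_i\Big|=|v|+\sum_i|t_i|\,|a_i|
\end{equation}
for all $v\in V$ and all finitely supported real families $(t_i)$.
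\end{defi}

\begin{lemma}\label{l:easy}
An $\ell_1$-split group has the value property. A closed subgroup of finite rank has finite gap.
\end{lemma}

\begin{proof}
Write $u=u_V+\sum_iu_ia_i$ with $u_V\in L^0_V(X)$ and $u_i\in L^0_\Z(X)$. Then
$$\|u\|_G\le\|u_V\|_V+\sum_i|a_i|\,\|u_i\|_\Z=\|u_V\|_V+\sum_i|a_i|\,\|u_i\|_\R\le\|u\|_E.$$
The last inequality follows by taking the coordinates of an $E$-plan. A group of finite rank becomes $\ell_1$-split after an equivalent renorming of $E$.
\end{proof}

\begin{remark}
There is no gap in the NA case, even for the sum-cost on arbitrary metric spaces. This is a variant of \cite[Lemma 5.1]{MS}. Let $H$ be ultra-normed. If the nonzero edges of an $H$-flow contain a cycle, subtract the circulation along it which cancels a value of least norm. No norm increases, and the number of nonzero edges drops. We end with a flow on a forest, whose values are, up to sign, partial sums of the boundary. Hence $\|u\|_G=\|u\|_H$ for every subgroup $G$ of $H$ and every $u\in L_G^0(X)$.
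\end{remark}

\section{From the value property to the support property}\label{s:support}

\subsection{Trees and coverings}

The first lemma is a form of a known fact about trees (compare Matou\v sek \cite{Mat} and Gupta \cite{Gup}). We include a proof of the version that we need.

\begin{lemma}\label{l:tree}
Let $T$ be a finite tree with path metric $d$, and let $R$ be a nonempty set of vertices. There is a random map $\rho$ from the vertices of $T$ to $R$ which fixes every point of $R$ and satisfies $\Ex\,d(\rho x,\rho y)\le8\,d(x,y)$ for every edge $xy$.
\end{lemma}

\begin{proof}
Root $T$ at a point $o\in R$ and put $\rho o=o$. Each vertex counts as its own descendant. A vertex with no descendant in $R$ receives the same image as its parent. For every other vertex $x$, let $r(x)$ be a nearest descendant in $R$ and put $h(x)=d(x,r(x))$. If $x\ne o$, let $y$ be its parent and write
$$h=h(x),\qquad \ell=d(x,y),\qquad q=\frac{h^2}{(h+\ell)^2}.$$
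Independently of the other choices, put $\rho x=\rho y$ with probability $q$, and $\rho x=r(x)$ otherwise. If $x\in R$, then $q=0$ and $\rho x=x$.

We show by induction from the root that $\Ex\,d(x,\rho x)\le3h(x)$. Since $h(y)\le h+\ell$, the induction hypothesis gives $\Ex\,d(x,\rho y)\le3h+4\ell$. Using $h(h+2\ell)\le(h+\ell)^2$, we get
$$\Ex\,d(x,\rho x)\le(1-q)h+q(3h+4\ell)=h+2q(h+2\ell)\le3h.$$
Finally,
$$\Ex\,d(\rho x,\rho y)\le(1-q)(4h+4\ell)=\frac{4\ell(2h+\ell)}{h+\ell}\le8\ell.$$
\end{proof}

We now record the directions of the small elements of $G$.

\begin{notation}\label{n:K}
For $\eps>0$ let $K_\eps$ be the set of finite sums
$$\sum_jt_jg_j,\qquad t_j\ge0,\quad g_j\in G,\quad |g_j|<\eps,\quad \sum_jt_j|g_j|\le1.$$
It is a symmetric convex subset of the unit ball of $E$. Let $K$ be the intersection of the weak$^*$ closures of the sets $K_\eps$ in $E^{**}$. Let $W$ be the norm closure of the linear space $\bigcup_{M>0}MK$. Put $Z=E^{**}/W$, and let $J:E\to Z$ be the natural map. It acts on $L^0_E(X)$ coefficientwise.
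\end{notation}

If $G$ is discrete, then $W=0$ and $J$ is the canonical embedding of $E$ into $E^{**}$.

The idea of the next proof is to spread a flow thinly over a graph without short cycles. High girth has long been used to separate fractional from integral routing (see, for example, \cite{And}).

\begin{prop}\label{p:cover}
Suppose that $\gamma=\gamma(G)<\infty$. Let $X$ be a finite metric space and $\emptyset\neq S\subseteq X$. Then for every $u\in L^0_E(S)$,
$$\|Ju\|_{Z,S}\le8\gamma\,\|u\|_{E,X}.$$
\end{prop}

\begin{proof}
Both sides are continuous seminorms in $u$, and the rational multiples of elements of $L^0_G(S)$ are dense in $L^0_E(S)$. So we may assume that $0\ne u\in L^0_G(S)$.

Let $\Gamma$ be the complete graph on $X$, with lengths given by $d$. Take an $E$-flow $f$ on $\Gamma$ with $\partial f=u$ and a number $c>\gamma\cost(f)$. It suffices to prove that $\|Ju\|_{Z,S}\le8c$. Put $M=c/\min_{x\ne y}d(x,y)$ and fix $\eps>0$.

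Choose a finite connected covering $p:\widetilde\Gamma\to\Gamma$ in which every cycle has more than $M/\eps$ edges. It exists because the free group $\pi_1(\Gamma)$ is residually finite. Indeed, the nontrivial cyclically reduced closed walks with at most $M/\eps$ edges give finitely many nontrivial conjugacy classes, and some normal subgroup of finite index misses them all. Let $N$ be the number of sheets. Lift the lengths and the orientations to $\widetilde\Gamma$.

Form a graph $Y$ from $\widetilde\Gamma$ by identifying, for each $s\in S$, the fibre $p^{-1}(s)$ to a single vertex, again called $s$. The graphs $Y$ and $\widetilde\Gamma$ have the same edges. The flow $e\mapsto f_{p(e)}/N$ on $Y$ has boundary $u$ and cost $\cost(f)$. By the definition of $\gamma$, there is a $G$-flow $g$ on $Y$ with
$$\partial g=u,\qquad\cost(g)<c.$$
In particular, $\sum_e|g_e|<M$.

Call an edge $e$ \emph{large} if $|g_e|\ge\eps$. There are fewer than $M/\eps$ large edges. Hence they form a forest on the vertex set of $\widetilde\Gamma$. Define a random map $\sigma$ from this vertex set to $S$ as follows. On a component $T$ of the forest which meets $p^{-1}(S)$, let $\sigma=p\circ\rho$, where $\rho$ is given by Lemma \ref{l:tree} for $R=T\cap p^{-1}(S)$. On any other component let $\sigma$ be constant. The map $p$ is $1$-Lipschitz from each tree $T$ to $X$. So some realization of $\sigma$ satisfies
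$$\sum_{e\text{ large}}|g_e|\,d(\sigma e^+,\sigma e^-)\le8c.$$
Since $\sigma=p$ on $p^{-1}(S)$, the map $\sigma$ is well defined on $Y$ and fixes $S$. Applying it to $\partial g=u$ gives
$$u=\sum_eg_e(\delta_{\sigma e^+}-\delta_{\sigma e^-}).$$
Collect separately the terms of the large edges and of the other edges. We obtain
$$u=\sum_{s\ne t\in S}(a^\eps_{st}+b^\eps_{st})(\delta_s-\delta_t),\qquad\sum_{s\ne t}|a^\eps_{st}|\,d(s,t)\le8c,\qquad b^\eps_{st}\in MK_\eps.$$

The numbers $c$ and $M$ do not depend on $\eps$. Take weak$^*$ limits in $E^{**}$ along an ultrafilter with $\eps\to0$. The limits $b_{st}$ lie in $MK\subseteq W$. The limits $a_{st}$ satisfy $\sum|a_{st}|d(s,t)\le8c$, because the norm is weak$^*$ lower semicontinuous. Their images in $Z$ form a plan for $Ju$ on $S$ of cost at most $8c$.
\end{proof}

\subsection{Factorization}

Let $\Omega$ be the unit ball of $Z$, and let $\iota:Z^*\to\ell_\infty(\Omega)$ be the isometric embedding given by restriction.

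\begin{thm}\label{t:factor}
If $\gamma=\gamma(G)<\infty$, then there is a linear operator $U:\ell_\infty(\Omega)\to E^*$ with $U\iota=J^*$ and $\|U\|\le8\gamma$.
\end{thm}

\begin{proof}
We identify $Z^*$ with its image under $\iota$.

\Claim{1} The map $J^*$ has an $8\gamma$-Lipschitz extension $\Psi:\ell_\infty(\Omega)\to E^*$.

\smallskip
Let $X\subseteq\ell_\infty(\Omega)$ be a finite set containing $0$, and put $S=X\cap Z^*$. On $L^0_E(S)$ consider the functional $\Lambda(u)=\sum_{s\in S}\langle s,Ju(s)\rangle$. If $Ju=\sum z_i(\delta_{s_i}-\delta_{t_i})$ is a plan on $S$, then $\Lambda(u)=\sum\langle s_i-t_i,z_i\rangle$. Hence, by Proposition \ref{p:cover},
$$|\Lambda(u)|\le\|Ju\|_{Z,S}\le8\gamma\|u\|_{E,X}.$$
Extend $\Lambda$ to $L^0_E(X)$ with the same bound, and define $\Psi_X(x)(v)=\Lambda(v(\delta_x-\delta_0))$. The map $\Psi_X:X\to E^*$ is $8\gamma$-Lipschitz and agrees with $J^*$ on $S$. Let $\Psi$ be the pointwise weak$^*$ limit of the maps $\Psi_X$ along an ultrafilter which refines the order filter of the finite sets $X$.

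\Claim{2} The extension can be chosen linear.

\smallskip
This is Lindenstrauss's linearization theorem \cite{Lin}. We recall the proof by invariant means (see \cite[Chapter 7]{BL}). Let $m$ and $m'$ be invariant means on the abelian groups $Z^*$ and $\ell_\infty(\Omega)$. We apply them to bounded $E^*$-valued functions in the weak$^*$ sense. Put
$$\Psi_1(x)=m_z\big(\Psi(x+z)-\Psi(z)\big),\qquad Ux=m'_y\big(\Psi_1(x+y)-\Psi_1(y)\big).$$
The map $\Psi_1$ is $8\gamma$-Lipschitz, and $\Psi_1(x+z)=\Psi_1(x)+J^*z$ for $z\in Z^*$. Therefore $Uz=J^*z$ and $|Ux|\le8\gamma|x|$. Invariance of $m'$ makes $U$ additive, and hence linear.
\end{proof}

\subsection{Discrete subgroups}

The \emph{projection constant} $\lambda(F)$ of a Banach space $F$ is the infimum of the numbers $\lambda$ such that every Banach space containing $F$ admits a projection onto $F$ of norm at most $\lambda$. For its relation to Lipschitz extensions see also Rieffel \cite{Rie}.

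\begin{thm}\label{t:discrete}
Let $G$ be a discrete subgroup of a Banach space. Then $\lambda(E^*)\le8\gamma(G)$. In particular, if $G$ has finite gap, then $E$ is an $\mathcal L_1$-space.
\end{thm}

\begin{proof}
Assume that the gap is finite. Here $Z^*=E^{***}$, and $J^*$ is the identity on the canonical copy of $E^*$. By Theorem \ref{t:factor}, $\mathrm{id}_{E^*}=U\iota'$ for an isometric embedding $\iota':E^*\to\ell_\infty(\Omega)$. Given a Banach space containing $E^*$, extend $\iota'$ to it coordinatewise with the same norm and compose with $U$. This is a projection of norm at most $8\gamma(G)$. By Lindenstrauss and Rosenthal \cite{LR}, $\lambda(E^*)<\infty$ holds exactly for the $\mathcal L_1$-spaces $E$.
\end{proof}

\section{The $\ell_1$ dichotomy}\label{s:dich}

For a general closed subgroup the space $W$ may be large, and then Theorem \ref{t:factor} alone says little. We show that in the absence of $\ell_1$ the elements of $W$ can be replaced by elements of $G$. We need three classical results.

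\begin{fact}\label{f:cl}\
\begin{enumerate}
\item \emph{(Rosenthal \cite{Ros})} In a Banach space without $\ell_1$, every bounded sequence has a weakly Cauchy subsequence.
\item \emph{(Odell--Rosenthal \cite{OR}, Bourgain--Fremlin--Talagrand \cite{BFT})} Let $F$ be a separable Banach space without $\ell_1$, and let $P\subseteq F$ be bounded. Then every point of the weak$^*$ closure of $P$ in $F^{**}$ is the weak$^*$ limit of a sequence from $P$.
\item \emph{(see \cite[Chapter 5]{AK})} The space $\ell_\infty(\Omega)^*$ is an $L_1$-space. So it is weakly sequentially complete and has the Dunford--Pettis property: every weakly compact operator on it maps weakly compact sets to norm compact sets.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:small}
Suppose that $E$ is separable and does not contain $\ell_1$. Let $R$ be a bounded operator from $E$ to a Banach space. Then for all $v\in E$ and $w\in W$,
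$$\inf_{g\in G}|R(v-g)|\le|R^{**}(v-w)|.$$
\end{lemma}

\begin{proof}
Let first $w\in K$.

\Claim{1} For every integer $k\ge1$, the point $w$ lies in the weak$^*$ closure of
$$P_k=\{kh:\ h\in G,\ |kh|\le2\}.$$

Fix $\varphi_1,\dots,\varphi_m$ in the unit ball of $E^*$ and $\theta>0$. Take $\eps>0$ with $mk\eps/\theta^2<1/2$. Choose $x=\sum_jt_jg_j\in K_\eps$, written as in Notation \ref{n:K}, such that $|\varphi_i(x)-w(\varphi_i)|<\theta$ for all $i$. Let $\xi_j$ be independent random variables with values in $\{\lfloor t_j/k\rfloor,\lceil t_j/k\rceil\}$ and with mean $t_j/k$. Then $\xi_j\ge0$ and $\operatorname{Var}\xi_j\le t_j/k$. The random vector $y=k\sum_j\xi_jg_j$ satisfies
$$\Ex y=x,\qquad\Ex|y|\le1,\qquad\operatorname{Var}\varphi_i(y)\le k\sum_jt_j|g_j|^2\le k\eps.$$
By the inequalities of Markov and Chebyshev, with positive probability $|y|\le2$ and $|\varphi_i(y-x)|\le\theta$ for all $i$. Such a $y$ lies in $P_k$, and the claim follows.

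\Claim{2} For every $\eta>0$ there is a linear subspace $F\subseteq E$ such that $w$ lies in the weak$^*$ closure of $F$ and $\dist(x,G)\le\eta$ for all $x\in F$.

\smallskip
By Claim 1, the point $(w,0)$ lies in the weak$^*$ closure of the bounded set $\bigcup_kP_k\times\{1/k\}\subseteq E\oplus\R$. By Fact \ref{f:cl}(2), it is the limit of a sequence $(k_nh_n,1/k_n)$ from this set. Then $|h_n|\le2/k_n\to0$. Pass to a subsequence with $\sum_n|h_n|\le\eta$, and let $F$ be the linear span of the $h_n$. Rounding the coefficients of an element of $F$ to integers moves it into $G$, by a distance of at most $\eta$. This proves the claim.

\medskip
Claim 2 clearly remains true for the scalar multiples of elements of $K$. Let $w$ be such a multiple, and take $F$ as in the claim. By the Hahn--Banach theorem there is a functional $\psi$ of norm at most $1$ which vanishes on $R(F)$ and satisfies $\psi(Rv)=\dist(Rv,R(F))$. The functional $R^*\psi$ vanishes on $F$, so $w(R^*\psi)=0$. Thus
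$$\dist(Rv,R(F))=\langle R^{**}(v-w),\psi\rangle\le|R^{**}(v-w)|.$$
It follows that $\inf_{g\in G}|R(v-g)|\le|R^{**}(v-w)|+\eta\|R\|$. Let $\eta\to0$. The resulting inequality extends to all $w\in W$ by norm continuity.
\end{proof}

\begin{lemma}\label{l:compact}
Let $G$ be closed and line-free. Suppose that some compact operator $C$ on $E$ satisfies $\dist(v,G)\le|Cv|$ for all $v\in E$. Then $E$ is finite-dimensional.
\end{lemma}

\begin{proof}
Choose a finite subset of the unit ball $B_E$ whose image is a $\frac14$-net in $C(B_E)$, and let $F$ be its linear span. For every $v\in E$ there is $x\in F$ with $|x|\le|v|$ and $|C(v-x)|\le|v|/4$. Hence $v=x+g+v'$ with $g\in G$ and $|v'|\le|v|/2$. Repeat this for $v'$, and so on. Since $G$ is closed, summing the resulting series gives a vector $x(v)\in F$ such that
$$|x(v)|\le2|v|,\qquad v-x(v)\in G.$$

The group $G\cap F$ is closed and line-free, hence discrete. Choose $r>0$ such that it has no nonzero element of norm at most $4r$. Let $|v|\le r$ and $n\ge1$. The vector
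$$n\,x(v/n)-x(v)=\big(v-x(v)\big)-n\big(v/n-x(v/n)\big)$$
lies in $G\cap F$ and has norm at most $4r$. So it is zero, and
$$\tfrac1n\big(v-x(v)\big)=v/n-x(v/n)\in G.$$
This holds for every $n$, so the closed group $G$ contains $\R(v-x(v))$. Therefore $v=x(v)\in F$, and we conclude that $E=F$.
\end{proof}

\begin{thm}[$\ell_1$ dichotomy]\label{t:main}
Let $G$ be a closed subgroup of a Banach space with $\gamma(G)<\infty$. Then either $G=V\oplus\Z^n$ for some $n\geq0$, or $E/V$ contains $\ell_1$.
\end{thm}

\begin{proof}
Assume, to the contrary, that $E/V$ is infinite-dimensional and does not contain $\ell_1$. By Lemma \ref{l:basic}(2) we may assume that $V=0$. Apply Lemma \ref{l:basic}(3) to a linearly independent sequence in $G$. Then we may assume in addition that $E$ is separable.

Put $\mathcal M=\ell_\infty(\Omega)^*$. Let $U$ be given by Theorem \ref{t:factor}, and let $A:E\to\mathcal M$ be the restriction of $U^*$ to $E$. Regarding $Z$ as a subspace of $Z^{**}$, we have
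\begin{equation}\label{e:JA}
J=\iota^*A,\qquad\text{and hence}\qquad|Jv|\le|Av|\quad(v\in E).
\end{equation}
By Fact \ref{f:cl}(1) and the weak sequential completeness of $\mathcal M$, the operator $A$ is weakly compact. So $A^{**}$ is a weakly compact operator from $E^{**}$ into $\mathcal M$. It induces a weakly compact operator
$$D:\ Z=E^{**}/W\longrightarrow\mathcal N:=\mathcal M\big/\,\overline{A^{**}(W)}.$$
Define $C=DJ:E\to\mathcal N$.

\Claim{1} The operator $C$ is compact.

\smallskip
Since $D$ is weakly compact, $D^{**}$ is a weakly compact operator from $Z^{**}$ into $\mathcal N$ which extends $D$. By \eqref{e:JA}, $C=(D^{**}\iota^*)A$. The set $A(B_E)$ is relatively weakly compact in $\mathcal M$, and the operator $D^{**}\iota^*$ on $\mathcal M$ is weakly compact. The claim follows from the Dunford--Pettis property.

\Claim{2} We have $\dist(v,G)\le|Cv|$ for every $v\in E$.

\smallskip
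We use Lemma \ref{l:small} twice. With $R=\mathrm{id}_E$ it gives
$$\dist(v,G)\le\inf_{w\in W}|v-w|=|Jv|\le|Av|.$$
The left side does not change when $v$ is replaced by $v-g$ with $g\in G$. So the lemma with $R=A$ gives
$$\dist(v,G)\le\inf_{g\in G}|A(v-g)|\le\inf_{w\in W}|A^{**}(v-w)|=|Cv|.$$

By the two claims and Lemma \ref{l:compact}, the space $E$ is finite-dimensional. This is a contradiction.
\end{proof}

\begin{corol}\label{c:Ros}
For a Banach space $B$ the following are equivalent.
\begin{enumerate}
\item $B$ does not contain $\ell_1$.
\item The closed subgroups of $B$ with finite gap are exactly those of the form $V\oplus\Z^n$.
\item Every discrete subgroup of $B$ with finite gap is finitely generated.
\end{enumerate}
\end{corol}

\begin{proof}
(1) $\Rightarrow$ (2): A bounded lifting of an $\ell_1$-sequence from a quotient is again an $\ell_1$-sequence. So no quotient of a subspace of $B$ contains $\ell_1$. Apply Theorem \ref{t:main} and Lemma \ref{l:easy}.

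(2) $\Rightarrow$ (3): Discrete subgroups are closed and line-free.

(3) $\Rightarrow$ (1): A sequence equivalent to the unit basis of $\ell_1$ generates a discrete subgroup which is not finitely generated. This subgroup is $\ell_1$-split for an equivalent norm on its closed span, so its gap is finite.
\end{proof}

\begin{corol}
A closed subgroup $G$ of a Hilbert space with finite gap has rank at most $32\pi\,\gamma(G)^2$.
\end{corol}

\begin{proof}
The rank $n$ is finite by Corollary \ref{c:Ros}, and $G/V$ is a lattice in $\ell_2^n$. The projection constant $\lambda(\ell_2^n)$ equals $n$ times the mean of $|x_1|$ over the unit sphere \cite{Gru,Rut}, so it is at least $\sqrt{2n/\pi}$. Now use Theorem \ref{t:discrete} and Lemma \ref{l:basic}(2).
\end{proof}

The quadratic order is optimal. Indeed, comparison with the $\ell_1$-norm shows that $\Z^n\subseteq\ell_2^n$ has gap at most $\sqrt n$.

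\section{The exact value property}\label{s:exact}

The constant $8$ prevents us from using Section \ref{s:support} in the isometric case. We use a parity argument instead.

\begin{thm}\label{t:exact}
Let $G$ be a closed subgroup of a Banach space such that $V$ is open in $G$ (for example, a discrete subgroup). Then $G$ has the value property if and only if it is $\ell_1$-split.
\end{thm}

\begin{proof}
One direction is Lemma \ref{l:easy}. Suppose that $\gamma(G)=1$. Optimal plans need not exist, so we pass to an ultrapower. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $H\supseteq V_H$ be the sets of elements of $E^{\mathcal U}$ represented by bounded sequences from $G$ and from $V$, respectively. Then $V_H$ is a Banach space, and $G$ is a closed subgroup of $H$. There is $\kappa>0$ with $|g|\ge\kappa$ on $G\setminus V$. Hence $|h|\ge\kappa$ on $H\setminus V_H$.

\Claim{1} Let $f$ be an $E^{\mathcal U}$-flow on a connected graph, and suppose that $\partial f$ has values in $H$. Then there is an $H$-flow $g$ with $\partial g=\partial f$ and $\cost(g)\le\cost(f)$.

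\smallskip
Represent $f$ by $E$-flows $f_n$, and represent $\partial f$ by a bounded sequence of $G$-valued vectors $u_n$ with sum zero. Then $u_n-\partial f_n\to0$ along $\mathcal U$. By \eqref{e:diam}, $\lim_{\mathcal U}\|u_n\|_E\le\cost(f)$. Choose $G$-flows with boundary $u_n$ and cost at most $\|u_n\|_E+1/n$. They are bounded and represent the required flow.

\medskip
Call a sum in $H$ \emph{additive} if its norm is the sum of the norms of its terms. For $x,h\in H$ write $x\preceq h$ if $|x|+|h-x|=|h|$. This relation is transitive. An \emph{atom} is a nonzero $a\in H$ such that $x\preceq a$ only for $x=0$ and $x=a$.

\Claim{2} Every $h\in H$ is an additive sum of an element of $V_H$ and finitely many atoms.

\smallskip
Among the additive sums $h=v+h_1+\dots+h_m$ with $v\in V_H$ and $h_i\notin V_H$, choose one with $m$ maximal. This is possible since $m\le|h|/\kappa$.

Fix $i$ and put $r_0=h_i$. Given $r_n$, choose $w_n\in V_H$ with $w_n\preceq r_n$ whose norm is at least half of the supremum of the norms of such elements. Put $r_{n+1}=r_n-w_n$. Then $\sum|w_n|\le|h_i|$, so $r_n$ converges to some $a_i\in h_i+V_H$. Moreover, $|r_n|=|a_i|+\sum_{k\ge n}|w_k|$, so $a_i\preceq r_n$ for all $n$. If $w\in V_H$ and $w\preceq a_i$, then $|w|\le2|w_n|$ for all $n$, whence $w=0$.

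We have obtained an additive sum $h=v'+a_1+\dots+a_m$ with $v'\in V_H$. Suppose that $x\preceq a_i$ and $x\ne0,a_i$. Then neither $x$ nor $a_i-x$ lies in $V_H$, which contradicts the maximality of $m$. So each $a_i$ is an atom.

\Claim{3} If $k\ge1$ and $a_1,\dots,a_k$ are atoms with $a_i\ne\pm a_j$ for $i\ne j$, then $a_1+\dots+a_k\notin2H$.

\smallskip
Take a counterexample $a_1+\dots+a_k=2h$ with $k$ minimal. Then no proper nonempty subsum lies in $2H$. If $k=1$, then $h\preceq a_1$ and $h\ne0,a_1$, which is impossible. So $k\ge2$.

Let $\Gamma$ be a connected graph without loops whose edges are coloured by $1,\dots,k$, so that each vertex meets each colour exactly once. Write $i(e)$ for the colour of $e$. Subdivide each edge $e$ by a midpoint $m_e$ into two edges of length $1$. Sending $a_{i(e)}/2$ from $m_e$ to each end of $e$ defines a flow of cost $\sum_e|a_{i(e)}|$ with boundary
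$$\sum_ea_{i(e)}\delta_{m_e}-\sum_zh\,\delta_z,$$
where $z$ runs over the original vertices. By Claim 1, some $H$-flow has the same boundary and no larger cost. At $m_e$ it splits $a_{i(e)}$ into two parts, which together cost at least $|a_{i(e)}|$. So every such splitting is additive. Since $a_{i(e)}$ is an atom, all of it goes to one end of $e$.

Let $I_z$ be the set of colours received by the vertex $z$. Then $\sum_{i\in I_z}a_i=h$. If $z$ and $z'$ are joined by $e$, then $i(e)\in I_z\triangle I_{z'}$ and
$$\sum_{i\in I_z\triangle I_{z'}}a_i=2h-2\sum_{i\in I_z\cap I_{z'}}a_i\in2H.$$
By minimality, $I_z\triangle I_{z'}=\{1,\dots,k\}$. So adjacent vertices receive complementary sets of colours.

For $k=2$ let $\Gamma$ consist of two parallel edges. Two complementary subsets of $\{1,2\}$ then have equal sums. This gives $a_1=\pm a_2$, a contradiction. For $k\ge3$ take the complete graph on four vertices and colour its three perfect matchings by $1,2,3$. Add a parallel copy of the third matching for each remaining colour. This graph contains a triangle, and three sets of colours cannot be pairwise complementary. The claim is proved.

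\medskip
Choose one atom from each pair $\pm a$, and let $\mathcal A$ be the set of chosen atoms.

\Claim{4} Every $h\in H$ has a unique presentation $h=v+\sum_{a\in\mathcal A}n_aa$ with $v\in V_H$ and finitely many nonzero $n_a\in\Z$. Moreover, $|h|=|v|+\sum|n_a||a|$.

\smallskip
Suppose that $\sum n_aa\in V_H$ and not all $n_a$ vanish. Since $V_H$ is a linear space, we may divide by a power of $2$ and assume that some $n_a$ is odd. As $V_H\subseteq2H$, the sum of the atoms with odd $n_a$ lies in $2H$. This contradicts Claim 3 and proves uniqueness. Claim 2 gives existence and the inequality $|h|\ge|v|+\sum|n_a||a|$. The reverse inequality is the triangle inequality.

\Claim{5} If $g\in G$, then all the terms of the presentation $g=v+\sum n_aa$ lie in $G$, and so do the atoms $a$ with $n_a\ne0$.

\smallskip
For $x\in H$ put
$$\Phi(x)=\big(|x|+|g-x|-|g|\big)+\big(|x|-\dist(x,V_H)\big).$$
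Both brackets are nonnegative. By Claim 4, the zeros of $\Phi$ are the elements $\sum m_aa$ with each integer $m_a$ between $0$ and $n_a$. So there are finitely many zeros. If $x$ is represented by a sequence $(x_n)$ from $G$, then $\dist(x,V_H)=\lim_{\mathcal U}\dist(x_n,V)$, and hence $\Phi(x)=\lim_{\mathcal U}\Phi(x_n)$.

Suppose that a zero $x=(x_n)_{\mathcal U}$ is not in $G$, and let $\eta=\frac12\dist(x,G)>0$. Then $\lim_{\mathcal U}|x_n-y|\ge2\eta$ for every $y\in G$. So we can choose inductively a subsequence $(y_k)$ of $(x_n)$ with $\Phi(y_k)\to0$ and $|y_k-y_l|>\eta$ for $k\ne l$. The shifted sequences $(y_{n+j})_n$, $j\ge0$, represent infinitely many distinct zeros of $\Phi$. This contradiction shows that all zeros lie in $G$. In particular, $a\in G$ whenever $n_a\ne0$, and then $v\in G\cap V_H=V$.

\medskip
By Claims 4 and 5, $G=V+\sum_{a\in\mathcal A\cap G}\Z a$, and \eqref{e:split} holds for integer coefficients. It extends to real coefficients by homogeneity and continuity.
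\end{proof}

\begin{corol}\label{c:exact}
Let $G$ be a closed subgroup of a Banach space without $\ell_1$. Then $G$ has the value property if and only if it is $\ell_1$-split and of finite rank.
\end{corol}

\begin{proof}
If $\gamma(G)=1$, then $G=V\oplus\Z^n$ by Corollary \ref{c:Ros}. So $V$ is open in $G$, and Theorem \ref{t:exact} applies. The converse is Lemma \ref{l:easy}.
\end{proof}

\begin{example}
A Hilbert space is not an $\ell_1$-sum of two nonzero subspaces. So, by Corollary \ref{c:exact} and Lemma \ref{l:basic}(1), a subgroup of a Hilbert space has the value property if and only if it is cyclic or dense in a closed linear subspace. In particular, no lattice of rank two in $\mathbb C$ has it, and neither does $\R+i\Z$.
\end{example}

\section{Appendix}

The next example shows that Theorems \ref{t:discrete} and \ref{t:exact} do not extend to all closed line-free subgroups.

\begin{example}\label{e:univ}
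Let $\Delta$ be the Cantor set and $E=C(\Delta,L_1[0,1])$. Let $G$ consist of those $g\in E$ for which every $g(\omega)$ is integer-valued almost everywhere. This subgroup is closed and line-free, and its linear span is dense. We show that $\gamma(G)=1$.

View the elements of $E$ as functions on $\Delta\times[0,1]$. Let $E_0$ consist of the functions which are constant on each piece of some finite partition into rectangles $Q\times I$, where $Q$ is clopen and $I$ is an interval. Then $E_0$ is dense in $E$, and $G_0=G\cap E_0$ is dense in $G$. By Lemma \ref{l:basic}(1) it is enough to replace an $E_0$-flow $f$ with $G_0$-valued boundary by a $G$-flow of the same boundary and cost.

Choose one partition into rectangles for all the values $f_e$. On each rectangle $Q\times I$, the flow $f$ is a real flow with integer boundary. Write it as $\sum_j\alpha_jf^j$ by Fact \ref{f:int}. Cut $I$ into intervals $I_j$ of relative lengths $\alpha_j$, and use $f^j$ on $Q\times I_j$. This defines a $G$-flow $g$ with $\partial g=\partial f$. By the observation after Fact \ref{f:int},
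$$\|g_e(\omega)\|_{L_1}=\|f_e(\omega)\|_{L_1}\qquad\text{for every edge $e$ and every }\omega\in\Delta.$$
Hence $\cost(g)=\cost(f)$.

The space $E$ contains $C(\Delta)$, and therefore every separable Banach space, isometrically. In particular it contains $c_0$. So $E$ is not an $\mathcal L_1$-space, and $G$ is not $\ell_1$-split.
\end{example}

\section{Further directions and problems}

\begin{enumerate}
\item In the second alternative of Theorem \ref{t:main}, must $E/V$ contain a \emph{complemented} copy of $\ell_1$?
\item Which $\mathcal L_1$-spaces are spanned by a discrete subgroup of finite gap? In particular, is $L_1[0,1]$ such a space?
\item Our proofs use graph metrics. It would be interesting to determine the groups with the value property when $X$ is a fixed Euclidean space.
\end{enumerate}

\end{document}
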